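# Bounding the VC Dimension of Multiple Oblivious Decision Trees by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maimon and Rokach bounded, from above and from below, the VC dimension of mutually exclusive oblivious decision trees joined by a Naive Bayesian combination. This paper gives a short, self-contained proof of their theorem. The upper bound rests on one induction, which shows that a function space of dimension $d$ induces at most $3^d(4/3)^m$ dichotomies on $m$ points. Sauer's lemma, bounds for threshold neurons and estimates of binomial sums are not needed, and the final inequality is linear in $m$. The lower bound is read off from a basis of the same space. For two or more trees the resulting upper bound is smaller than the original one.

## 1 Introduction and Motivation

Feature decomposition divides the attributes of a learning problem into disjoint groups, trains a classifier on each group and merges the predictions. In the DOT algorithm of Maimon and Rokach [4] the classifiers are oblivious decision trees, merged by the Naive Bayes rule. A generalization bound decides whether a tree may grow, and to evaluate it the algorithm needs the VC dimension of the combined model. The main theorem of [4] estimates this dimension. Bounds of this kind also guide the search in Rokach and Maimon [7] and in Rokach [6].

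The proof in [4] has several drawbacks:

- The central estimate, on the number of dichotomies induced by a fixed set of trees, is imported from the theory of higher-order neurons.
- That estimate has the form $2(em/k)^k$, so the size $m$ of a shattered set has to be extracted from a transcendental inequality. This step is stated without proof.
- The lower bound is only sketched.

The first two drawbacks have a common remedy. The number of dichotomies is going to be compared with $2^m$, so a bound polynomial in $m$ is more than we need. An exponential bound with a small base suffices, and such a bound can be carried directly through an induction.

Section 2 reviews earlier work, and Sections 3 and 4 define the model. The whole proof is in Section 5. Section 6 compares it with the existing arguments.

## 2 Approaches to Counting Dichotomies

Schläfli [9] and Cover [2] counted the dichotomies induced by linear threshold functions. They remove one point and observe that a dichotomy which extends to that point in both ways is induced by a hyperplane through it. The resulting recursion is solved by a sum of binomial coefficients.

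Maimon and Rokach [4] convert the trees into a higher-order neuron and apply a bound of Schmitt [10]. They then multiply by the number of tree structures, which they estimate with the tree code of Wallace [13]. We keep their division into structures and their count of the structures.

Nakamura et al. [5] and Varando et al. [12] have studied Bayesian classifiers through linear spaces of score functions. Our Lemma 1 is the familiar description of the Naive Bayes score space, with terminal nodes in the role of attribute values.

This description leads to the simplest alternative proof that we know, which is assembled from textbook results (see [11]). A function space of dimension $d$ gives a class of VC dimension at most $d$ (Dudley [3]). Sauer's lemma [8] turns this into a binomial sum, and a tail estimate bounds the sum. Recently Aaronson, Lee and Li [1] used the last two steps to bound the VC dimension of a union of $M$ classes, each of VC dimension at most $d$, by $4d+10\ln M$. Their coefficient of $\ln M$ is too large to give the theorem of [4].

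The inequality in our Lemma 2 is not new as a fact, since it follows from Dudley's and Sauer's results by the standard estimate
$$\sum_{j\le d}\binom mj\le 3^d\sum_{j\le m}\binom mj3^{-j}=3^d(4/3)^m .$$
Its induction step is that of Schläfli and Cover. The simplification consists in taking the right-hand side itself as the induction hypothesis. Dudley's result, Sauer's lemma and the binomial sum then all drop out.

## 3 Notation

Logarithms are to base 2. As in [4], the attributes and the target are binary.

- $X=\{0,1\}^n$ is the instance space.
- An *oblivious tree* with $l\ge1$ layers is a rooted binary tree of depth $l$, together with a list of $l$ distinct attributes. Every inner node at depth $j-1$ tests the $j$-th attribute and has one child for each of its two values. The leaves, which may lie at any depth, are called *terminal nodes*.
- A *structure* is a list of $\omega$ oblivious trees, no two of which share an attribute, in which tree $i$ has $l_i$ layers and $t_i\ge2$ terminal nodes. The values $n$, $\boldsymbol L=(l_1,\dots,l_\omega)$ and $\boldsymbol T=(t_1,\dots,t_\omega)$ are fixed, and are such that a structure exists.
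- $v_i(x)$ is the terminal node of tree $i$ reached by $x$. The function $\mathbf 1_v(x)$ is 1 if $x$ reaches $v$, and 0 otherwise.
- The bounds are expressed through
$$F=\sum_{i=1}^{\omega}t_i,\qquad d=F-\omega+1,\qquad U=\frac{n!}{\left(n-\sum_{i=1}^{\omega} l_i\right)!}\prod_{i=1}^{\omega}\binom{2t_i-4}{t_i-2}.$$
- A function $f:X\to\mathbb R$ *induces* on $S\subseteq X$ the dichotomy $\{x\in S:f(x)>0\}$. For a set $V$ of functions, $N(V,S)$ is the number of dichotomies that its members induce on $S$.
- A class *shatters* $S$ if it induces all $2^{|S|}$ dichotomies. Its *VC dimension* is the largest size of a shattered set.

## 4 The Problem Formulation

A classifier consists of a structure, a prior probability $p$ of class 1, and a probability $p_v$ of class 1 at each terminal node $v$. These numbers lie in $(0,1)$, as the Laplace correction in [4] ensures. The Naive Bayesian combination assigns $x$ to class 1 when
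$$\frac{\prod_i p_{v_i(x)}}{p^{\,\omega-1}}>\frac{\prod_i\left(1-p_{v_i(x)}\right)}{(1-p)^{\omega-1}},$$
that is, when the score
$$f(x)=\sum_{i=1}^{\omega}\log\frac{p_{v_i(x)}}{1-p_{v_i(x)}}-(\omega-1)\log\frac p{1-p}$$
is positive. Giving ties to class 1 instead would replace the class of classifiers by its complements, which have the same VC dimension.

For a structure $\sigma$, let $V_\sigma$ be the span of the functions $\mathbf 1_v$ over all its terminal nodes. This space contains the constants, because the indicators of one tree sum to 1. Hence it contains every score. Conversely, $\sum_v w_v\mathbf 1_v$ is the score obtained from $p=1/2$ and $p_v=2^{w_v}/(1+2^{w_v})$. The problem is therefore the following:

*Bound the VC dimension of the class $H$ of all classifiers that predict class 1 exactly where $f>0$, where $\sigma$ ranges over the structures and $f$ ranges over $V_\sigma$.*

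## 5 VC Dimension Bounds for Multiple Oblivious Decision Trees

The theorem is preceded by two lemmas. The first describes $V_\sigma$, and the second counts dichotomies.

**Lemma 1.** *The space $V_\sigma$ has dimension $d$, and there are $d$ instances on which its members take arbitrary values.*

*Proof.* Fix $x_0\in X$, and let $B$ be the set of the $F-\omega$ terminal nodes that $x_0$ does not reach. In each tree, the indicator of the node reached by $x_0$ is 1 minus the sum of the other indicators. So $V_\sigma$ consists of the functions
$$f=c_0+\sum_{v\in B}c_v\mathbf 1_v ,$$
which have $d$ real coefficients.

For $v\in B$, obtain $x_v$ from $x_0$ by setting the attributes on the path to $v$ so that $v$ is reached. No other tree tests these attributes, so $v$ is the only node of $B$ that $x_v$ reaches. Thus $f(x_0)=c_0$ and $f(x_v)=c_0+c_v$. These $d$ values can be chosen freely, and they determine $f$. ∎

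**Lemma 2.** *If $V$ is a $k$-dimensional space of real functions on $X$, and $S\subseteq X$ has $m$ points, then*
$$N(V,S)\le 3^k(4/3)^m .$$

*Proof.* We use induction on $m$, for all $V$ at once. For $m=0$ there is one dichotomy. For $m>0$ choose $z\in S$, and put $R=S\setminus\{z\}$ and $W=\{f\in V:f(z)=0\}$. If $W=V$, then $N(V,S)=N(V,R)$ and the induction hypothesis suffices. Otherwise $\dim W=k-1$.

Each dichotomy that $V$ induces on $R$ has one or two extensions to $S$. Suppose it has two, induced by $f$ and $g$ with $f(z)>0\ge g(z)$. The function
$$h=f(z)\,g-g(z)\,f$$
vanishes at $z$. It is positive wherever $f$ and $g$ are both positive, and nonpositive wherever both are nonpositive. So $h\in W$ induces the same dichotomy on $R$. Therefore
$$N(V,S)\le N(V,R)+N(W,R)\le\left(3^k+3^{k-1}\right)(4/3)^{m-1}=3^k(4/3)^m. \qquad ∎$$

**Theorem 1.** *The VC dimension of $H$ is at most*
$$\begin{cases}F+\log U&\omega=1,\\ 2(F+1)\log(2e)+2\log U&\omega>1,\end{cases}$$
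*and at least $F-\omega+1$. Moreover, the bound for $\omega>1$ can be lowered to $2(F-\omega+1)\log3+2\log U$.*

*Proof.* We begin with the upper bound, and first check that there are at most $U$ structures. The attribute lists can be chosen in $n!/(n-\sum_i l_i)!$ ways. The shape of a tree with $t$ terminal nodes is determined by listing its nodes in preorder, with 1 for an inner node and 0 for a terminal node. This word has $t-1$ ones and $t$ zeros. It starts with 1, and it ends with 00 because the last inner node precedes its two children. The other $2t-4$ positions hold $t-2$ ones, so there are at most $\binom{2t-4}{t-2}$ shapes.

Now let $H$ shatter a set of $m$ points. If $\omega=1$, a classifier is determined by its structure and by the labels of its $F$ terminal nodes. Hence $2^m\le2^FU$, as required.

If $\omega>1$, Lemmas 1 and 2 give
$$2^m\le U\cdot3^d(4/3)^m,\qquad\text{that is,}\qquad (3/2)^m\le3^dU .$$
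Since $3/2>\sqrt2$, taking logarithms yields $m\le2d\log3+2\log U$. This is the improved bound. It implies the other one because $d\le F+1$ and $3<2e$.

For the lower bound, fix any structure. The $d=F-\omega+1$ instances of Lemma 1 are shattered. ∎

*Remark.* The lower bound also holds if all the probabilities must be estimated from one training set. Take $f\in V_\sigma$ with any prescribed values $\pm1$ on the instances of Lemma 1. Its coefficients $c_0,c_v$ are integers. Form a training set in which the multiplicity of $(x,y)\in X\times\{0,1\}$ is proportional to $2^{yf(x)}$.

The trees use disjoint attributes, so in this set $v_1(x),\dots,v_\omega(x)$ are independent given $y$. The Naive Bayesian score computed from the frequencies is then the true log-odds of $y$ given these nodes, which is $f$. If the set is repeated often enough, the Laplace correction changes none of the $d$ signs.

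## 6 Comparison with the Existing Proofs

All three proofs reduce the classifier to a linear threshold function and count the structures in the same way. Table 1 lists what else each needs for the upper bound with $\omega>1$. The middle column gives the textbook argument in its most economical form, with the estimate displayed in Section 2.

**Table 1.** Ingredients of the upper bound

| Step | Maimon and Rokach [4] | Textbook argument | This paper |
|---|---|---|---|
| VC dimension of one structure | not needed | Dudley's theorem | not needed |
| Dichotomies of one structure | Schmitt's bound | Sauer's lemma | Lemma 2 |
| Estimate of a binomial sum | inside Schmitt's bound | needed | not needed |
| Inequality for $m$ | transcendental | linear | linear |

Lemma 2 is a single deletion argument, comparable in length to the usual inductive proof of Sauer's lemma alone. It takes the place of all three textbook ingredients, and it needs neither general position nor a separate treatment of ties.

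The shorter proof also gives better constants. Solving $(3/2)^m\le3^dU$ without replacing $3/2$ by $\sqrt2$ gives
$$m\le2.71\,(F-\omega+1)+1.71\log U,$$
whereas the bound in [4] is approximately $4.89\,(F+1)+2\log U$.

## 7 Summary and Future Work

The theorem of Maimon and Rokach follows from a basis of the score space, a count of the structures and one short induction. No external result is used. Neither lemma depends on the attributes being binary, so for other nominal attributes only the count of structures has to be changed.

The lower bound uses a single structure, and so it does not grow with $n$. It remains to determine how much of the term $\log U$ is needed for given $\boldsymbol L$ and $\boldsymbol T$.
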